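# Integrality Without Recovery in $k$-Means Clustering: A Sharp Threshold for Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the standard semidefinite relaxation of balanced $k$-means is tight on a Gaussian mixture. Existing guarantees require the squared separation $\Delta^2$ of the centers to be of order $\sigma^2\log n$, so that all $n$ labels can be recovered. For a fixed number of equally sized, comparably spaced clusters in dimension $2\le d=o(n)$, we prove that tightness has a sharp threshold at
$$\Delta^2=8\sigma^2\log(d+\log n).$$
Above it, the unique solution of the relaxation is the globally optimal balanced clustering, even when that clustering mislabels $n^{1-o(1)}$ points. Below it, no solution is integral. The proof builds a certificate at the nonconvex optimum and controls that optimum by a leave-one-out argument.

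**Keywords:** $k$-means, Gaussian mixtures, semidefinite relaxation, tightness, leave-one-out analysis

## 1 Introduction

Many tasks in unsupervised learning, such as quantization, segmentation and the discovery of subpopulations, call for dividing a point cloud into groups. Two difficulties arise. The natural objectives are combinatorial, so a proposed clustering is hard to certify. The groups also tend to overlap, so even the best clustering differs from the one that generated the data.

To make this precise, suppose that we observe $n=km$ points
$$y_i=\theta_{z_i^\star}+\sigma\xi_i\in\mathbb R^d,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,I_d).\tag{1.1}$$
The centers $\theta_1,\dots,\theta_k$ are unknown. The labeling $z^\star$ belongs to the set $\mathcal Z\subset[k]^n$ of *balanced* labelings, which use every label $m$ times. For $z\in\mathcal Z$, let $C_a(z)=\{i:z_i=a\}$ and $s_a(z)=\sum_{i\in C_a(z)}y_i$. Maximum likelihood estimation is the balanced $k$-means problem
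$$\hat z\in\arg\max_{z\in\mathcal Z}V(z),\qquad V(z):=\sum_{a=1}^k\|s_a(z)\|^2.\tag{1.2}$$

### 1.1 A semidefinite programming approach

Let $Y$ have rows $y_i^\top$, and let $X_z$ have entries $\mathbb 1\{z_i=z_j\}$. Then $V(z)=\langle YY^\top,X_z\rangle$, which leads to the relaxation studied in [AL18, FC18, LLL+20]:
$$\text{maximize }\langle YY^\top,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ij}\ge0,\quad X_{ii}=1,\quad X\mathbf 1=m\mathbf 1.\tag{1.3}$$
We call (1.3) *tight* if its value equals $V(\hat z)$. A tight relaxation certifies the global optimum of (1.2).

> *How much may the clusters overlap before (1.3) stops being tight?*

### 1.2 The gap between tightness and recovery

Write $\Delta_{ab}=\|\theta_a-\theta_b\|$ and $\Delta=\min_{a\ne b}\Delta_{ab}$.

**Prior guarantees.** Known tightness proofs construct a dual certificate at $X_{z^\star}$. The sharpest result is that of Chen and Yang [CY21]. For fixed $k$ and $d=o(n)$, it gives exact recovery when $\Delta^2\ge(8+\epsilon)\sigma^2\log n$. It is stated for the weaker relaxation of Peng and Wei [PW07], and therefore applies to (1.3). Below $8\sigma^2\log n$ exact recovery is impossible, so a certificate at the truth cannot do better.

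**The overlapping regime.** Tightness does not require $\hat z=z^\star$. Bandeira, Khoo and Singer [BKS14] posed the general problem of understanding relaxations beyond exact recovery. Awasthi et al. [ABC+15] raised it for clustering overlapping distributions, including Gaussian mixtures. The obstacle is that $\hat z$ has no explicit form and depends on all of the noise.

### 1.3 Model, assumptions and notation

We let $n\to\infty$. The dimension, the centers and $\sigma$ may depend on $n$.

**Assumption 1 (Size).** The integer $k\ge2$ is fixed, and $2\le d=o(n)$.

**Assumption 2 (Comparable distances).** We have $\Delta>0$ and $\max_{a,b}\Delta_{ab}\le\kappa\Delta$ for a fixed $\kappa$.

No symmetry or linear independence of the centers is assumed. Throughout,
$$\Lambda:=d+\log n.$$
We write $\mathrm{dist}(z,z')$ for the Hamming distance minimized over permutations of the labels. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ depend only on $k$, $\kappa$ and the parameter $\epsilon$ below, and may change between occurrences. We abbreviate "with probability tending to one" to *w.h.p.*

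### 1.4 Main results

**Theorem 1.** *Suppose that Assumptions 1–2 hold, and fix $\epsilon\in(0,1)$.*

*(a) If $\Delta^2\ge(8+\epsilon)\sigma^2\log(d+\log n)$, then w.h.p. $X_{\hat z}$ is the unique solution of (1.3).*

*(b) If $\Delta^2\le(8-\epsilon)\sigma^2\log(d+\log n)$, then w.h.p. the value of (1.3) strictly exceeds $V(\hat z)$.*

The next result describes the solution in case (a). The *balanced Lloyd algorithm* [BBD00] alternates between computing centroids and choosing a balanced labeling that minimizes the total squared distance to them.

**Theorem 2.** *Under the conditions of Theorem 1(a), the following hold w.h.p.*

*(a) Every fixed point $z$ of the balanced Lloyd algorithm with $\mathrm{dist}(z,z^\star)\le cn$ satisfies $X_z=X_{\hat z}$.*

*(b) If also $\Delta^2\le(8-\epsilon)\sigma^2\log n$, then $\mathrm{dist}(\hat z,z^\star)=n\exp\big(-\Delta^2/(8\sigma^2)+O(\Delta/\sigma)\big)$.*

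These results have several consequences.

- *Low dimension.* For $d\le\log n$, the required squared separation falls from $8\sigma^2\log n$ to $8\sigma^2\log\log n$. At $\Delta^2=9\sigma^2\log\log n$, the solution is integral and mislabels $n/(\log n)^{9/8+o(1)}$ points.
- *High dimension.* Let $d=n^\alpha$ and $\Delta^2=8\beta\sigma^2\log n$ with $\alpha,\beta\in(0,1)$. The relaxation fails to be tight when $\beta<\alpha$. When $\beta>\alpha$, it is tight and mislabels $n^{1-\beta+o(1)}$ points.
- *A full converse.* Theorem 1(b) excludes every balanced partition and covers arbitrarily small separations.
- *Convex and nonconvex methods agree.* Above the threshold, the relaxation, the maximum likelihood estimator and every reasonably accurate Lloyd fixed point give the same partition.

| Reference | Condition on $\Delta^2/\sigma^2$ | Conclusion for (1.3) |
|---|---|---|
| [FC18] | at least a large constant | solution is close to $X_{z^\star}$ |
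| [LLL+20] | $\gtrsim\log n$ | solution equals $X_{z^\star}$ |
| [CY21] | $\ge(8+\epsilon)\log n$ | solution equals $X_{z^\star}$ |
| This paper | $\ge(8+\epsilon)\log(d+\log n)$ | solution equals $X_{\hat z}$ |
| This paper | $\le(8-\epsilon)\log(d+\log n)$ | no solution is integral |

### 1.5 A first look at the proof

Assign to each point a margin $\mu_i$ that measures how strongly it prefers its cluster under $\hat z$, and let $r_i$ be its displacement from the centroid. We show that (1.3) is tight when $m^{-1}\sum_ir_ir_i^\top/\mu_i$ is small. Points very close to a cluster boundary are therefore allowed, provided that they are rare.

The following intuition explains the threshold. Take $\sigma=1$. Margins near zero have density roughly $\psi=e^{-\Delta^2/8}$. Each of about $\log n$ dyadic ranges of margins contributes $\psi$ to the matrix above. The smallest margin is about $1/(n\psi)$, and that single point contributes $d\psi$. So tightness should require $(d+\log n)\psi\ll1$.

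The main difficulty is that the boundaries depend on the data, and uniform convergence cannot resolve the smallest margins. We remove one point and optimize over all the others, once for each label that the removed point might receive. The differences between these optimal values are monotone in the removed point, which gives anti-concentration at every scale. For the converse, we show that tightness forces a gap between the two best partitions. A second leave-one-out argument shows that such a gap is unlikely.

## 2 Prior art

Semidefinite relaxations of $k$-means were studied by Peng and Wei [PW07]. The balanced constraints in (1.3) appear in [AL18]. Exact recovery guarantees include [ABC+15, IMPV17, LLL+20, CY21], and [Nda22] gives the sharp statistical threshold for two components. Our certificate uses rank-one multipliers for the nonnegativity constraints, as in [IMPV17, LLL+20]. Their sufficient conditions bound the smallest margin from below, whereas ours controls a weighted sum of reciprocal margins.

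Below exact recovery, error bounds are known for relaxations [FC18, GV19, SPR26] and for Lloyd's algorithm [LZ16]. The error exponent $\Delta^2/(8\sigma^2)$ in Theorem 2(b) is familiar from this literature. Such bounds do not decide whether a relaxation is integral.

The closest tightness result is due to Zheng and Zhang [ZZ26]. For cyclic multireference alignment with a fixed signal, they locate a sharp tightness boundary on the scale $\sigma^2\log\log n$, beyond the range in which the true shifts are optimal. See [CL26] for the exact recovery regime of that problem. The doubly logarithmic scale thus already appears in [ZZ26]. Our problem has arbitrary centers, a balance constraint that couples the labels, and a growing dimension. The last of these produces a different obstruction, which sets the threshold once $d$ exceeds $\log n$.

The technique of certifying a data-dependent nonconvex solution through leave-one-out estimates has been used for phase synchronization [ZB18], matrix completion [CCF+20] and robust PCA [CFMY21]. Those analyses track continuous iterates. For discrete labels we work with optimal values, using the idea behind the isolation lemmas of [MVV87, BV06].

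## 3 Architecture of the proof

Rescale so that $\sigma=1$. Translating the data adds the same constant to the objectives of (1.2) and (1.3). We may therefore assume that $\Delta_{12}=\Delta$ and $\theta_1=0$, so that $\|\theta_a\|\le\kappa\Delta$. Put
$$P_a=\mathcal N(\theta_a,I_d),\qquad R=\sqrt k\,(\kappa\Delta+2).$$
Almost surely, distinct partitions have distinct values of $V$, and the centroids of each partition are distinct. We always take $n$ large.

### 3.1 Prices, margins and exchanges

Fix $z\in\mathcal Z$ with clusters $C_a$, sums $s_a$, centroids $c_a=s_a/m$ and residuals $r_i=y_i-c_{z_i}$. Given *prices* $\pi\in\mathbb R^k$, define for $i\in C_a$
$$\mu_i(b)=\Big(\tfrac12\|y_i-c_b\|^2+\pi_b\Big)-\Big(\tfrac12\|y_i-c_a\|^2+\pi_a\Big)=M_{ab}-\langle r_i,c_b-c_a\rangle,\tag{3.1}$$
where $M_{ab}=\frac12\|c_a-c_b\|^2+\pi_b-\pi_a$. The *margin* of $i$ is $\mu_i=\min_{b\ne a}\mu_i(b)$. Note that $M_{ab}$ is the average of $\mu_i(b)$ over $C_a$, and that $M_{ab}+M_{ba}=\|c_a-c_b\|^2$.

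Let $z'\in\mathcal Z$ have sums $s_a'$. Since both labelings are balanced,
$$m\sum_i\mu_i(z_i')=\sum_a\langle s_a-s_a',s_a\rangle,\qquad V(z)-V(z')=2m\sum_i\mu_i(z_i')-\sum_a\|s_a'-s_a\|^2.\tag{3.2}$$
A *cyclic exchange* takes one point from each of two or more distinct clusters and moves each to the next of these clusters, cyclically.

### 3.2 A deterministic certificate

**Theorem 3.** *Let $D=\max_{a,b}\|c_a-c_b\|$. Suppose that all margins are positive and that, for some $\gamma>0$,*
$$\min_a\frac1m\sum_{i\in C_a}\mu_i\ge\gamma,\qquad\|\pi\|_\infty\le\frac\gamma{16},\qquad Q:=\Big\|\frac1m\sum_i\frac{r_ir_i^\top}{\mu_i}\Big\|<\frac{\gamma^2}{72k^2D^4}.$$
*Then $X_z$ is the unique solution of (1.3).*

The proof is in Appendix B.

### 3.3 Verifying the certificate at the nonconvex optimum

In this subsection $z=\hat z$ and $\Delta^2\ge(8+\epsilon)\log\Lambda$, so that $\Delta\to\infty$. The proofs are in Appendix C.

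**Lemma 1 (Accuracy).** *W.h.p., after permuting the labels of $\hat z$,*
$$\#\{i:\hat z_i\ne z_i^\star\}\le ne^{-\Delta^2/8+C\Delta},\qquad\max_a\|c_a-\theta_a\|\le1,\qquad\Big\|\sum_ir_ir_i^\top\Big\|\le Cn,$$
*and, for a constant $C_1$,*
$$\max_{i,a}\Big|\tfrac12\|y_i-c_a\|^2-\tfrac12\|y_i-\theta_a\|^2\Big|\le C_1\Delta.\tag{3.3}$$

Let $\omega_i$ be the minimum of $(V(\hat z)-V(z'))/(2m)$ over cyclic exchanges $z'$ of $\hat z$ that move $i$.

**Lemma 2 (Prices).** *W.h.p. there are prices with $\|\pi\|_\infty\le C\Delta$ such that $\mu_i\ge k^{-1}\min\{\omega_i,1\}$ for every $i$.*

Fix these prices. Let $\mathcal G$ be the event on which Lemmas 1–2 and fact (F1) of Appendix A hold.

**Lemma 3 (Leave-one-out anti-concentration).** *There is $\psi=e^{-\Delta^2/8+O(\Delta)}$ such that $\mathbb P(\mathcal G,\ \mu_i\le t)\le Ct\psi$ for all $i$ and all $0<t\le\Delta$.*

**Lemma 4.** *W.h.p. all margins are positive, and $Q\to0$ in probability.*

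### 3.4 Two obstructions to tightness

The first obstruction comes from many scales of small margins. All results in this subsection are proved in Appendix D.

**Proposition 1.** *If $d\le(\log n)^2$ and $\Delta^2\le(8-\epsilon/2)\log\log n$, then w.h.p. (1.3) is not tight.*

The second comes from near ties. Call a sample *$\rho$-rigid* if
$$V(\hat z)-V(z')\ge\rho\,\mathrm{dist}(\hat z,z')\qquad\text{for all }z'\in\mathcal Z.$$

**Proposition 2.** *Suppose that $d\ge(\log n)^{1+\epsilon/16}$ and $\Delta^2\le(8-\epsilon/2)\log d$. Let $\rho=c_0d/R^2$ for a sufficiently small constant $c_0>0$. Then w.h.p. both of the following hold:*

*(a) if (1.3) is tight, the sample is $\rho$-rigid;*

*(b) the sample is not $\rho$-rigid.*

Part (b) uses the fact that some errors are unavoidable.

**Lemma 5.** *If $\Delta^2\le(8-\epsilon/2)\log n$, then w.h.p., for all $a\ne b$,*
$$\#\{i:z_i^\star=1,\ \hat z_i\ne a\}+\#\{i:z_i^\star=2,\ \hat z_i\ne b\}\ge cne^{-\Delta^2/8}/R.$$

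### 3.5 Proof of Theorems 1 and 2

*Theorem 1(a).* Lemmas 1–2 give $M_{ab}\ge\Delta^2/2-C\Delta$ and $D\le C\Delta$. By (3.1), Cauchy–Schwarz and the residual bound in Lemma 1,
$$\frac1m\sum_{i\in C_a}\mu_i\ge\min_{b\ne a}M_{ab}-\sum_b\frac1m\sum_{i\in C_a}|\langle r_i,c_b-c_a\rangle|\ge\frac{\Delta^2}2-C\Delta.$$
By Lemmas 2 and 4, Theorem 3 applies w.h.p. with $\gamma=\Delta^2/4$.

*Theorem 1(b).* If $d\le(\log n)^{1+\epsilon/16}$, the hypothesis implies $\Delta^2\le(8-\epsilon/2)\log\log n$ for large $n$. Otherwise it implies $\Delta^2\le(8-\epsilon/2)\log d$. Apply Propositions 1 and 2 along the two corresponding subsequences.

*Theorem 2(a).* Let $z'$ be such a fixed point. By Lemma 1, we may label it so that $F=\{i:z_i'\ne\hat z_i\}$ has size at most $2cn$. Put $T=\sum_{i\in F}\mu_i$. The fixed point property gives $\sum_a\langle s_a'-s_a,s_a'\rangle\ge0$. Combining this with (3.2), and then writing $y_i=r_i+c_{\hat z_i}$,
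$$mT\le\sum_a\|s_a'-s_a\|^2\le CmQT+C\Delta^2|F|^2.$$
A point of $C_a$ with $\mu_i\le\Delta^2/4$ has $\langle r_i,c_b-c_a\rangle\ge\Delta^2/8$ for some $b$. So the sum of $1/\mu_i$ over such points is at most $CmQ/\Delta^2$. Hence
$$|F|^2\le T\sum_{i\in F}\mu_i^{-1}\le CT(|F|+mQ)/\Delta^2.$$
It follows that $mT\le CT(|F|+mQ)$. If $c$ is small enough, this forces $T=0$, and so $F=\varnothing$.

*Theorem 2(b).* Combine Lemmas 1 and 5. ∎

## 4 Discussion

For balanced $k$-means, tightness and recovery have different thresholds. Recovery requires the overlap $e^{-\Delta^2/(8\sigma^2)}$ to be below $1/n$. Tightness only requires it to be below $1/(d+\log n)$.

Several questions remain open. Our proof treats fixed $k$, equal cluster sizes, comparable distances and $d=o(n)$. It does not determine the width of the critical window. It also relies on the constraints $X_{ii}=1$, so it does not extend to the Peng–Wei relaxation, whose tightness requires a gap between the clusters [LLL+20].

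## Appendix A. Preliminaries

Let $\Xi$ have rows $\xi_i^\top$. We use the following standard facts; see [BLM13, Tro12]. A *slab* is the region between two parallel hyperplanes.

**(F1)** W.h.p., $\|\Xi\|\le2\sqrt n$ and $\max_i\|\xi_i\|^2\le C\Lambda$. On this event, every sum of at most $m$ distinct data points has norm at most $mR$.

**(F2) Uniform convergence.** Intersections of at most $2k$ halfspaces have VC dimension $O(d)$. Hence w.h.p., for every such set $A$ and every $a$,
$$\big|\#\{i:z_i^\star=a,\ y_i\in A\}-mP_a(A)\big|\le C\sqrt{n\Lambda}.$$
In particular, every slab of width $w$ contains at most $(w+o(1))n$ data points.

**(F3) Gaussian isoperimetry.** If $P_a(A)=\Phi(x)$, then the points of $A$ within distance $t$ of $A^c$ have $P_a$-mass at least $\Phi(x)-\Phi(x-t)$.

**(F4) Matrix Chernoff bound.** For independent $d\times d$ matrices with $0\preceq Z_i\preceq bI$, we have $\|\sum Z_i\|\le2\|\sum\mathbb EZ_i\|+bu$ with probability at least $1-de^{-u}$.

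**(F5)** Every measurable set $A$ satisfies $P_a(A)+P_b(A^c)\ge2\bar\Phi(\Delta_{ab}/2)$.

Call $A\subset\mathbb R^d$ *$w$-thin* if there is a direction such that every line in that direction meets $A$ in length at most $w$.

**Lemma 6.** *Let $A$ be $w$-thin, let $f\ge0$, and put $f^+(x)=\sup_{\|x'-x\|\le1}f(x')$. For $\xi\sim\mathcal N(0,I_d)$, we have $\mathbb E[f(\xi)\mathbb 1_A(\xi)]\le w\,\mathbb Ef^+(\xi)$.*

*Proof.* Conditioning on the component orthogonal to the given direction reduces the claim to $d=1$. There, for every $x$,
$$\int f^+\varphi\ge f(x)\int_{-1}^1\varphi(x+s)\,ds\ge2e^{-1/2}f(x)\varphi(x)\ge f(x)\varphi(x).$$
Integrate over $x\in A$. ∎

## Appendix B. The certificate (proof of Theorem 3)

Write a feasible matrix as $X_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$. Let $\bar v_a$ be the average of $v_i$ over $C_a$, and put $w_i=v_i-\bar v_{z_i}$ and $\beta_{ab}=\langle\bar v_a,\bar v_b\rangle$. For $i\in C_a$ and $b\ne a$, set
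$$e_{ib}=\langle v_i,\bar v_b\rangle-\tfrac12\beta_{ab}.$$
The row constraints say that $\sum_b\langle v_i,\bar v_b\rangle=1$. Consequently, for $i\in C_a$ and $j\in C_b$ with $a\ne b$,
$$\sum_{b'\ne a}e_{ib'}=\tfrac12\|w_i\|^2,\qquad\sum_{i'\in C_a}e_{i'b}=\tfrac m2\beta_{ab},\qquad X_{ij}=e_{ib}+e_{ja}+\langle w_i,w_j\rangle.\tag{B.1}$$

**Step 1: an identity for the objective.** Let $Z=\sum_ir_iw_i^\top$. Residuals sum to zero in each cluster, so $\sum_iy_iv_i^\top=m\sum_ac_a\bar v_a^\top+Z$. Taking squared Frobenius norms gives
$$\langle YY^\top,X\rangle=V(z)-m^2\sum_{a<b}\beta_{ab}\|c_a-c_b\|^2+2m\sum_i\sum_{b\ne z_i}\langle r_i,c_b-c_{z_i}\rangle e_{ib}+\|Z\|_{\rm F}^2.$$
Substitute (3.1) and use the middle identity of (B.1). The terms containing $\beta_{ab}$ cancel, leaving
$$V(z)-\langle YY^\top,X\rangle=2m\sum_i\sum_{b\ne z_i}\mu_i(b)e_{ib}-\|Z\|_{\rm F}^2.\tag{B.2}$$
Put $W_a=\sum_{i\in C_a}\mu_i\|w_i\|^2$ and $W=\sum_aW_a$. Then $\|Z\|_{\rm F}^2\le mQW$.

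**Step 2: splitting the margins.** Let $\bar\mu_a$ be the average margin in $C_a$. All $M_{ab}$ with $a\ne b$ are positive, so $\gamma\le\bar\mu_a\le M_{ab}\le D^2$. Define
$$\alpha_a=\frac{\gamma/4-2\pi_a}{\bar\mu_a}\in\Big[\frac\gamma{8D^2},\frac38\Big],\qquad u_i(b)=\mu_i(b)-\alpha_a\mu_i\ge0\quad(i\in C_a,\ b\ne a).$$
By (B.1), the terms $\alpha_a\mu_i$ contribute at least $m\gamma W/(8D^2)$ to (B.2). The average of $u_i(b)$ over $C_a$ is
$$U_{ab}=\tfrac12\|c_a-c_b\|^2+\pi_a+\pi_b-\gamma/4.$$
This is symmetric in $a$ and $b$, and it is at least $M_{ab}-3\gamma/8\ge\gamma/2$.

**Step 3: using nonnegativity.** Let $g_{ab}=\sum_{i\in C_a}u_i(b)w_i$. By (3.1), $u_i(b)$ differs from a quantity that is constant on $C_a$ by at most $2\max_{b'}|\langle r_i,c_{b'}-c_a\rangle|$. The $w_i$ sum to zero on $C_a$, so Cauchy–Schwarz gives $\|g_{ab}\|^2\le4kD^2mQW_a$.

Now expand $\sum_{i\in C_a,j\in C_b}u_i(b)u_j(a)X_{ij}\ge0$ using (B.1):
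$$\sum_{i\in C_a}u_i(b)e_{ib}+\sum_{j\in C_b}u_j(a)e_{ja}\ge-\frac{\langle g_{ab},g_{ba}\rangle}{mU_{ab}}\ge-\frac{8kD^2Q}\gamma\sqrt{W_aW_b}.$$
Since $\sum_{a<b}\sqrt{W_aW_b}\le kW/2$ and $\gamma\le D^2$, (B.2) yields
$$V(z)-\langle YY^\top,X\rangle\ge mW\Big(\frac\gamma{8D^2}-\frac{9k^2D^2Q}\gamma\Big).$$
The bracket is positive. If $W=0$, then $X_{ij}=1$ within clusters, and the remaining constraints force $X=X_z$. ∎

## Appendix C. Analysis of the nonconvex optimum

Throughout this appendix $\Lambda\le e^{\Delta^2/(8+\epsilon)}$. Hence, for every constant $C$,
$$\Lambda\,e^{-\Delta^2/8+C\Delta}\to0.\tag{C.1}$$

### C.1 Proof of Lemma 1

**Step 1: a crude bound.** Let $\Theta$ and $\hat\Theta$ have rows $\theta_{z_i^\star}$ and $c_{\hat z_i}$. Optimality gives $\|Y-\hat\Theta\|_{\rm F}\le\|Y-\Theta\|_{\rm F}$. Since $\hat\Theta-\Theta$ has rank at most $2k$,
$$\|\hat\Theta-\Theta\|_{\rm F}^2\le2\langle\Xi,\hat\Theta-\Theta\rangle\le2\sqrt{2k}\,\|\Xi\|\,\|\hat\Theta-\Theta\|_{\rm F}.$$
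Thus $\|\hat\Theta-\Theta\|_{\rm F}^2\le32kn$. The residual matrix is $\Xi+\Theta-\hat\Theta$, so the residual bound follows.

All but $Cn/\Delta^2<m$ indices satisfy $\|c_{\hat z_i}-\theta_{z_i^\star}\|<\Delta/2$. Hence each of the $k$ disjoint open balls of radius $\Delta/2$ about the centers contains exactly one centroid. Label the centroids accordingly. The number $N$ of errors is then at most $Cn/\Delta^2$, and
$$\|s_a(\hat z)-s_a(z^\star)\|\le N\kappa\Delta+\sqrt N\,\|\Xi\|\le C\sqrt{Nn}.\tag{C.2}$$

**Step 2: the centroids of the true labeling.** Write these as $\bar y_a=\theta_a+\bar\xi_a$. By Gaussian tail bounds, w.h.p. $\|\bar\xi_a\|^2\le C\Lambda/n$ for all $a$, and
$$\max_{i,a}|\langle\xi_i,\bar\xi_a\rangle|\le C\Lambda/n+C\sqrt{\Lambda\log n/n}\le C\Delta.$$
The last step uses $\Lambda/\log\Lambda\le n/\log n$. Therefore (3.3) holds with $\bar y_a$ in place of $c_a$.

**Step 3: the sharp bound.** For $a=z_i^\star$ and $b\ne a$, put
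$$\mu_i^\star(b)=\tfrac12\|y_i-\theta_b\|^2-\tfrac12\|y_i-\theta_a\|^2=\tfrac12\Delta_{ab}^2-\langle\xi_i,\theta_b-\theta_a\rangle.$$
Apply (3.2) with $z=z^\star$, $z'=\hat z$ and zero prices. Together with (C.2) and Step 2, it shows that the sum of $\mu_i^\star(\hat z_i)$ over the $N$ errors is at most $C\Delta N$. Hence
$$N\le\sum_i\sum_{b\ne z_i^\star}\big((C+1)\Delta-\mu_i^\star(b)\big)_+.$$
The right side has expectation at most $ne^{-\Delta^2/8+O(\Delta)}$. Markov's inequality gives the claimed bound on $N$.

Finally, (C.2) gives $\|c_a-\bar y_a\|\le C\sqrt{N/n}$, while $\|y_i-\bar y_a\|\le C(\sqrt\Lambda+\Delta)$. The product of these bounds is $o(1)$ by (C.1). The remaining claims now follow from Step 2. ∎

### C.2 Proof of Lemma 2

Let $\mu_i^0(b)$ denote (3.1) at zero prices. Give the edge $a\to b$ of the complete digraph on $[k]$ the length $\ell_{ab}=\min_{i\in C_a}\mu_i^0(b)$. By (3.2) and optimality, no cycle has negative length. So there exist *feasible* prices, meaning prices for which all margins are nonnegative. Let $\pi^0$ be feasible prices with the smallest range.

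**Step 1: the range of $\pi^0$ is $O(\Delta)$.** Put $\tau=(2C_1+1)\Delta$. Suppose that two consecutive values of $\pi^0$ differ by more than $\tau$, and let $J$ be the set of labels above this gap.

Lowering the prices in $J$ slightly must violate feasibility. So some point with $\hat z_i\notin J$ has $\mu_i(b)=0$ for some $b\in J$. For this point, and for the $m|J|$ points with labels in $J$, the minimum of $\frac12\|y_i-c_a\|^2+\pi_a^0$ is attained in $J$. By (3.3), all of them lie in
$$G_J=\Big\{y:\min_{b\in J}\tfrac12\|y-\theta_b\|^2\le\min_{a\notin J}\tfrac12\|y-\theta_a\|^2-\Delta\Big\}.$$
Consequently $N_1>N_2$, where
$$N_1=\#\{i:z_i^\star\notin J,\ y_i\in G_J\},\qquad N_2=\#\{i:z_i^\star\in J,\ y_i\notin G_J\}.$$

We show that this is unlikely for each fixed $J$. Let $\Delta_J=\min_{a\notin J,b\in J}\Delta_{ab}$. Since $\bar\Phi(x+h)\le e^{-xh}\bar\Phi(x)$ for $x,h\ge0$,
$$\mathbb EN_1\le m\sum_{a\notin J,\,b\in J}\bar\Phi\Big(\frac{\Delta_{ab}}2+\frac\Delta{\Delta_{ab}}\Big)\le mk^2e^{-\Delta/2}\,\bar\Phi(\Delta_J/2).$$
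By (F5), $\mathbb EN_1+\mathbb EN_2\ge2m\bar\Phi(\Delta_J/2)$. Hence $\mathbb EN_1\le\eta\,\mathbb EN_2$ for some $\eta\to0$.

If $\mathbb EN_2\le\eta^{-1/2}$, then $\mathbb P(N_1\ge1)\le\eta^{1/2}$. Otherwise, Markov's and Chebyshev's inequalities give
$$\mathbb P(N_1>N_2)\le\mathbb P(N_1\ge\mathbb EN_2/2)+\mathbb P(N_2\le\mathbb EN_2/2)\le2\eta+4\eta^{1/2}.$$
A union bound over $J$ shows that w.h.p. the range of $\pi^0$ is at most $k\tau$.

**Step 2: making the margins positive.** Truncate the lengths to $\tilde\ell_{ab}=\min\{\ell_{ab},k\tau+1\}$. The reduced length $\tilde\ell_{ab}+\pi_b^0-\pi_a^0$ is nonnegative on every edge, and at least $1$ on truncated edges. Let $\mathrm{sp}(h,a)$ be the shortest path distance from $h$ to $a$ under $\tilde\ell$. Then $|\mathrm{sp}(h,a)|\le k\tau+1$.

Set $\pi_a=-k^{-1}\sum_h\mathrm{sp}(h,a)$. For $i\in C_a$ and $b\ne a$,
$$\mu_i(b)=\frac1k\sum_h\big[\mu_i^0(b)+\mathrm{sp}(h,a)-\mathrm{sp}(h,b)\big]\ge\frac1k\big[\mu_i^0(b)+\mathrm{sp}(b,a)\big],$$
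because every summand is nonnegative. The last bracket is the length of a simple cycle that begins by moving $i$ to $b$. If the cycle uses a truncated edge, its length is at least $1$. Otherwise it describes a cyclic exchange that moves $i$, and its length is at least $\omega_i$ by (3.2). ∎

### C.3 Proof of Lemma 3

**Step 1: small margins require large noise.** Suppose that $\mathcal G$ holds and $\mu_i\le\Delta$. Then two labels come within $\Delta$ of minimizing $\frac12\|y_i-c_a\|^2+\pi_a$, and one of them is some $b\ne z_i^\star$. By (3.3) and Lemma 2, $\mu_i^\star(b)\le C\Delta$. Thus $\xi_i$ lies in the deterministic set
$$\mathcal B=\Big\{\xi:\max_{a\ne b}\langle\xi,\theta_b-\theta_a\rangle/\Delta_{ab}\ge\Delta/2-C\Big\}.$$
Apply Lemma 6 to $f(\xi)=(1+\langle\xi,v\rangle^2)\mathbb 1_{\mathcal B}(\xi)$. It gives $\psi=e^{-\Delta^2/8+O(\Delta)}$ such that, for every unit vector $v$ and every $w$-thin set $A$,
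$$\mathbb P(\xi\in\mathcal B)\le\psi,\qquad\mathbb E\big[(1+\langle\xi,v\rangle^2)\mathbb 1_{A\cap\mathcal B}(\xi)\big]\le w\psi.\tag{C.3}$$
The first bound proves the lemma for $t\ge1/k$.

**Step 2: leaving one point out.** Condition on $\{y_j\}_{j\ne i}$, and write $V_y$ for the objective with $y_i$ replaced by $y$. Let
$$\mathcal Z_a=\Big\{z\in\mathcal Z:z_i=a,\ \Big\|\frac1m\sum_{j\ne i,\,z_j=a}y_j-\theta_a\Big\|\le\frac\Delta4\Big\}.$$
When this set is nonempty, define
$$F_a(y)=\frac1{2m}\max_{z\in\mathcal Z_a}\big(V_y(z)-\|y\|^2\big).$$
The function $F_a$ does not depend on $y_i$. It is a maximum of affine functions whose gradients lie within $\Delta/4$ of $\theta_a$. Therefore $F_a-F_b$ increases at rate at least $\Delta/2$ in the direction of $\theta_a-\theta_b$. The set $\{|F_a-F_b|\le s\}$ is thus $(4s/\Delta)$-thin.

Now suppose that $\mathcal G$ holds and $\mu_i\le t<1/k$. Lemma 2 gives $\omega_i\le kt$. Let $z'$ be the exchange attaining $\omega_i$, and put $a=\hat z_i$ and $b=z_i'$. Since $\max_j\|y_j\|/m=o(\Delta)$, Lemma 1 shows that $\hat z\in\mathcal Z_a$ and $z'\in\mathcal Z_b$. As $\hat z$ is a global maximizer,
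$$0\le F_a(y_i)-F_b(y_i)\le\omega_i\le kt.$$
So $\xi_i$ lies in $\mathcal B$ and in one of at most $k^2$ sets that are $(4kt/\Delta)$-thin and independent of $\xi_i$. Apply (C.3). ∎

### C.4 Proof of Lemma 4

Lemma 3 and a union bound show that w.h.p. $\min_i\mu_i>1/n$. Put $t_0=\Lambda^3\Delta^3/n$, and split the sum defining $Q$ into three parts.

**Large margins, $\mu_i>\Delta$.** By Lemma 1, this part has norm at most $C/\Delta$.

**Small margins, $1/n<\mu_i\le\min\{t_0,\Delta\}$.** On $\mathcal G$ we have $\|r_i\|^2\le C(\Lambda+\Delta^2)$. Apply Lemma 3 to each of the $O(\log(\Lambda\Delta))$ dyadic ranges. The expected trace of this part on $\mathcal G$ is at most $C(\Lambda+\Delta^2)\psi\log(\Lambda\Delta)$, which tends to zero by (C.1).

**Intermediate margins, $t_0<\mu_i\le\Delta$.** We claim that w.h.p., for every slab $H$ of width $w\ge1/n$,
$$\Big\|\sum_i(I+\xi_i\xi_i^\top)\mathbb 1\{\xi_i\in H\cap\mathcal B\}\Big\|\le Cnw\psi+C\Lambda^3.\tag{C.4}$$
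To see this, consider the $n^{O(d)}$ slabs with normal in an $n^{-3}$-net of the sphere and offsets in $n^{-1}\mathbb Z\cap[-2n,2n]$. Inside the ball of radius $n$, each $H$ is contained in one of them of width at most $5w$. For each slab of the net, apply (F4) and (C.3) to the summands restricted to $\|\xi_i\|^2\le C\Lambda$, with $u=Cd\log n$. A union bound and (F1) prove (C.4).

On $\mathcal G$, the vectors $\xi_i$ with $\mu_i\le t\le\Delta$ lie in $\mathcal B$. They also lie in a union of at most $k^3$ slabs of width $t$, one for each choice of true, assigned and second-best label. Moreover, $r_ir_i^\top\preceq C\Delta^2(I+\xi_i\xi_i^\top)$. Summing (C.4) over dyadic ranges bounds this part by
$$C\Delta^2\Big(\psi\log(n\Delta)+\frac{\Lambda^3}{nt_0}\Big).$$
This tends to zero by (C.1), since $\log n\le\Lambda$. ∎

## Appendix D. Failure of tightness

### D.1 Consequences of duality

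Work on the event (F1), and suppose that $X_z$ solves (1.3), where $z=\hat z$. The matrix $(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$ with $\beta=(m-1)/(n-1)$ is strictly feasible. Hence there are $\lambda,\nu\in\mathbb R^n$ and a symmetric, entrywise nonnegative matrix $B$ such that
$$S:=\mathrm{Diag}(\lambda)+\nu\mathbf 1^\top+\mathbf 1\nu^\top-YY^\top-B\succeq0.$$
By complementary slackness, $S\mathbf 1_{C_a}=0$ for every $a$, and $B$ vanishes within clusters. Moreover,
$$V(z)-V(z')=\langle S+B,X_{z'}\rangle\qquad\text{for all }z'\in\mathcal Z.\tag{D.1}$$

Take the prices $\pi_a=m^{-1}\sum_{j\in C_a}\nu_j-\frac12\|c_a\|^2$. For $i\in C_a$ and $b\ne a$, row $i$ of $S(\mathbf 1_{C_a}-\mathbf 1_{C_b})=0$ reads $\lambda_i+(B\mathbf 1_{C_b})_i=m\mu_i(b)$. Therefore
$$\lambda_i\le m\mu_i.\tag{D.2}$$
If $x$ is supported on one cluster and has zero sum, then $x^\top Sx\ge0$ gives
$$\|Y^\top x\|^2\le\sum_i\lambda_ix_i^2.\tag{D.3}$$

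In particular, $\lambda_i+\lambda_j\ge0$ for distinct points of one cluster. So each cluster has at most one negative $\lambda_i$, and $\sum_{i\in C_a}(\lambda_i)_+\le2\sum_{i\in C_a}\lambda_i$. By (D.2), all $M_{ab}$ are then nonnegative, so $M_{ab}\le\|c_a-c_b\|^2\le4R^2$. Using (D.2) once more,
$$\sum_{i\in C_a}(\lambda_i)_+\le8m^2R^2.\tag{D.4}$$

### D.2 Proof of Proposition 1

Assume (F1), (F2) and tightness. We derive a contradiction.

**Step 1: a cell with a heavy boundary.** Let $\mathcal V_a$ be the open polyhedron on which $a$ uniquely minimizes $\frac12\|y-c_a\|^2+\pi_a$. These cells partition $\mathbb R^d$ up to a null set. A point $y_i\in\mathcal V_a$ with $z_i\ne a$ has $\lambda_i<0$ by (D.2), so there are at most $k$ such points. By (F2), $P_1(\mathcal V_a)+P_2(\mathcal V_a)\le3/2$ for each $a$.

Take the heaviest cell under $P_1$ and the heaviest cell under $P_2$. Both masses are at least $1/k$. If the two cells coincide, one mass is at most $3/4$. If they differ, one mass is at most $\Phi(\Delta/2)$ by (F5). Thus, for some component $b$ and some cell $\mathcal V_a$,
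$$P_b(\mathcal V_a)=\Phi(h),\qquad-C\le h\le\Delta/2+1.$$
Let $\mathcal L_t$ consist of the points of $\mathcal V_a$ within distance $t\le1$ of its complement. By (F3),
$$P_b(\mathcal L_t)\ge t\psi_0,\qquad\psi_0:=\varphi(|h|+1)\ge e^{-\Delta^2/8-C(\Delta+1)}.$$

**Step 2: the boundary is spread out.** Each of the $k-1$ hyperplanes defining $\mathcal V_a$ has signed distance at least $h$ from $\theta_b$. Since $d\ge2$, there is a unit vector $v$ at angle at least $c$ from all of their normal lines. For any slab $H$ with normal $v$ and width $\eta$,
$$P_b(\mathcal L_t\cap H)\le Ct\eta\,\varphi((h-1)_+)\le t\psi_0/40,$$
where the second inequality holds on choosing $\eta=e^{-C(\Delta+1)}$ with $C$ large.

**Step 3: a test vector.** For $1\le l\le L:=\lfloor\frac14\log_2n\rfloor$, put
$$N_l=2^l\lceil n^{2/3}\rceil,\qquad t_l=12N_l/(m\psi_0)\le1.$$
The sets $\mathcal L_t$ and $\mathcal L_t\cap H$ are differences of nested polyhedra covered by (F2), and the error in (F2) is $o(N_1)$. Hence $\mathcal L_{t_l}$ contains at least $6N_l$ points of component $b$ that belong to $C_a$. Fewer than $N_l$ of these lie in any one slab $H$.

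In increasing order of $l$, select $3N_l$ such points that have not been used before. This is possible because the earlier scales use at most $3N_l$ points. Sort them by $\langle y_i,v\rangle$. Set $x_i=1/N_l$ on the top third and $x_i=-1/N_l$ on the bottom third. All other entries of $x$ are zero. The middle third does not fit in a slab $H$, so the outer thirds are separated by at least $\eta$ along $v$.

Each point selected at scale $l$ has $\mu_i\le2Rt_l$. By (D.2) and (D.3),
$$L^2\eta^2\le\|Y^\top x\|^2\le\sum_{l=1}^L\frac{4mRt_l}{N_l}=\frac{48RL}{\psi_0}.$$
Thus $\log n\le e^{\Delta^2/8+C(\Delta+1)}$. This contradicts $\Delta^2\le(8-\epsilon/2)\log\log n$. ∎

### D.3 Proof of Lemma 5

Let $A=\{y:|\log(dP_1/dP_2)(y)|\le1\}$. Under $P_1$ the log-likelihood ratio has law $\mathcal N(\Delta^2/2,\Delta^2)$. Hence
$$q:=P_1(A)=P_2(A)\ge ce^{-\Delta^2/8}/R,$$
and $mq\to\infty$. W.h.p. each of the two components has at least $mq/2$ points in $A$. Pair the first $\lceil mq/2\rceil$ such indices of component 1 with those of component 2, in order.

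Condition on these indices, on all unpaired points, and on the unordered values within each pair. This fixes the point cloud as a set, and hence its optimal partition. The orders within the pairs are independent, and each of the two orders has probability at least $1/(1+e^2)$.

Fix an ordered pair of distinct clusters of the cloud. For each pair of points, at most one order places the component-1 point in the first cluster and the component-2 point in the second. By Hoeffding's inequality, w.h.p. at least $mq/20$ pairs are not placed in this way. A union bound over the pairs of clusters completes the proof. ∎

### D.4 Proof of Proposition 2

Put $\zeta=C\sqrt{d\log n}$ with $C$ large. Call a sample *regular* if:

- $d/2\le\|y_i\|^2\le2d$ for all $i$;
- $|\langle y_i,y_j\rangle|\le\zeta$ for all $i\ne j$;
- every sum of at most $m$ distinct points has norm at most $mR$.

The sample is regular w.h.p. Given at most $n$ vectors of squared norm at most $2d$, a fresh draw from any $P_a$ has all its inner products with them bounded by $\zeta$, except with probability $n^{-10}$. The hypotheses give $R^2=O(\log d)$ and
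$$\zeta=o(\rho).\tag{D.5}$$

#### Part (a): tightness implies rigidity

Assume regularity, (F1), (F2) and tightness. For $i\in C_a$, apply (D.3) to $x=\mathbf 1_{\{i\}}-m^{-1}\mathbf 1_{C_a}$ and use (D.4). This gives $\|y_i-c_a\|^2\le(1-2/m)\lambda_i+8R^2$, so
$$\lambda_i\ge d/4\qquad\text{for all }i.\tag{D.6}$$

Let $z'\in\mathcal Z$ have clusters $C_a'$. The matrix $(|C_a\cap C_b'|/m)_{a,b}$ is doubly stochastic. By Birkhoff's theorem, we may relabel $z'$ so that $K_a=C_a\cap C_a'$ has size at least $m/k!$ for every $a$.

Fix $a$, and put $g=\mathbf 1_{C_a'}-\mathbf 1_{C_a}$ and $\delta=Y^\top g=s_a'-s_a$. Sort $K_a$ by $\langle y_i,\delta\rangle$. For $\beta\in[0,1]$, let $x$ equal $\beta$ on the top $\lfloor|K_a|/3\rfloor$ points, $-\beta$ on equally many bottom points, and zero elsewhere. By (F2), the middle points do not fit in a slab of small constant width. Hence $\langle Y^\top x,\delta\rangle\ge c\beta m\|\delta\|$ for some $c\le1$.

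The vectors $x$ and $g$ have disjoint supports and zero sums. Thus $(g+x)^\top S(g+x)\ge0$ gives
$$g^\top Sg\ge2\langle Y^\top x,\delta\rangle+2x^\top Bg-\sum_i\lambda_ix_i^2.$$
Since $B$ is nonnegative and vanishes within $C_a$, we have $2x^\top Bg\ge-\mathbf 1_{C_a'}^\top B\mathbf 1_{C_a'}$. By (D.1), (D.4) and $S\mathbf 1_{C_a}=0$,
$$V(z)-V(z')\ge g^\top Sg+\mathbf 1_{C_a'}^\top B\mathbf 1_{C_a'}\ge2c\beta m\|\delta\|-8\beta^2m^2R^2.$$
Choose $\beta=c\|\delta\|/(8mR^2)\le1$. We obtain $\|s_a'-s_a\|^2\le CR^2(V(z)-V(z'))$ for every $a$. Substituting into (3.2), and using (D.2) and (D.6),
$$\tfrac d2\,\mathrm{dist}(z,z')\le2m\sum_i\mu_i(z_i')\le CR^2\big(V(z)-V(z')\big).$$
This proves (a).

#### Part (b): rigidity is unlikely

Let $\mathcal R$ be the event that the sample is regular and $\rho$-rigid. For an index $j$, write $V_y$ for the objective with $y_j$ replaced by $y$, and put
$$A_j(z)=\{y:z\text{ maximizes }V_y\}.$$
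For fixed $z$, this set depends only on the other points. Call $j$ *exposed* if $P_{z_j^\star}(A_j(\hat z))\le3/4$, and let $N_{\rm ex}$ count the exposed indices.

**Step 1: many indices are exposed.** Assume regularity and (F2). Suppose that $j$ is not exposed, and let $a=\hat z_j$. Take $y\in A_j(\hat z)$ whose inner products with all data points are bounded by $\zeta$. Swapping $y$ with a point $i\in C_b$, $b\ne a$, does not increase $V_y$. Therefore
$$\langle y-y_i,s_a-s_b\rangle\ge\langle y_i-y,\,y_i-y_j\rangle\ge d/2-3\zeta>0.$$
So $y$ belongs to the polyhedron
$$\Big\{y:\langle y,s_a-s_b\rangle>\max_{i\in C_b}\langle y_i,s_a-s_b\rangle\ \text{ for all }b\ne a\Big\}.$$
This polyhedron has $P_{z_j^\star}$-mass at least $3/4-n^{-10}$, and it contains no data point outside $C_a$. By (F2), the cluster $C_a$ contains at least two thirds of the component of $j$.

Each component has at most one such cluster, and components 1 and 2 cannot share it. If one of them has none, all of its $m$ points are exposed. Otherwise we apply Lemma 5. In either case, w.h.p.,
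$$N_{\rm ex}\ge cne^{-\Delta^2/8}/R.\tag{D.7}$$

**Step 2: creating a near tie identifies the point.** Let $E_j$ be the event that the best and second-best partitions differ by a cyclic exchange that moves $j$. For large $m$ this exchange is unique, so at most $k$ of the events $E_j$ occur.

Fix $\{y_i\}_{i\ne j}$. Call a partition $z$ *admissible* if some value $y_j=y$ produces a sample in $\mathcal R$ with optimum $z$. Put $t=\rho/(32mR)\le1$.

*Claim.* Let $z$ be admissible. Let $y'\in A_j(z)$ lie within distance $t$ of $A_j(z)^c$, and suppose that $|\langle y',y_i\rangle|\le\zeta$ for all $i\ne j$. If the sample with $y_j=y'$ has no ties between partitions, then it belongs to $E_j$.

To prove the claim, write $\mathrm{cost}(z')=V_{y'}(z)-V_{y'}(z')$. This is affine in $y'$, with gradient of norm at most $4mR$. So the second-best partition $z'$ has cost at most $\rho/4$. Label $z'$ so that its Hamming distance from $z$ equals $\mathrm{dist}(z,z')$.

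Consider any labeling $z''$ with $z_j''=z_j$ that moves exactly $f=\mathrm{dist}(z,z'')$ points. Replacing $y$ by $y'$ changes its cost by at most $4\zeta f$. Rigidity at $y$ and (D.5) therefore give
$$\mathrm{cost}(z'')\ge\rho f/2.\tag{D.8}$$
It follows that $z'$ moves $j$.

The moves from $z$ to $z'$ form a multigraph on $[k]$ in which every vertex has equal in-degree and out-degree. Hence the move of $j$ lies on a simple directed cycle. Let $z^{(1)}$ perform only this cycle, and let $z^{(2)}$ perform only the remaining $f$ moves. The triangle inequality gives $\mathrm{dist}(z,z^{(2)})=f$. Expand the squares in $V$ and bound each cross inner product by $\zeta$. Together with (D.8), this gives
$$\mathrm{cost}(z')\ge\mathrm{cost}(z^{(1)})+\mathrm{cost}(z^{(2)})-4k\zeta f\ge\mathrm{cost}(z^{(1)})+\rho f/4.$$
Since $z'$ is second best, $f=0$. This proves the claim.

**Step 3: counting.** Suppose that $P_{z_j^\star}(A_j(z))=\Phi(x)\le3/4$. By (F3), the part of $A_j(z)$ within distance $t$ of its complement has mass at least
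$$\Phi(x)-\Phi(x-t)\ge ct\,\Phi(x),$$
because $\varphi/\Phi$ is bounded below on $(-\infty,1]$.

Almost surely, the sets $A_j(z)$ of distinct partitions overlap only in null sets. Sum over the admissible partitions whose sets have mass at most $3/4$, and discard the values of $y'$ that violate the inner product bound. The claim then yields
$$\mathbb P\big(E_j\mid\{y_i\}_{i\ne j}\big)\ge ct\;\mathbb P\big(\mathcal R,\ j\text{ exposed}\mid\{y_i\}_{i\ne j}\big)-n^{-10}.$$
Taking expectations and summing over $j$ gives $\mathbb E[\mathbb 1_{\mathcal R}N_{\rm ex}]\le C/t$. By (D.7) and Markov's inequality,
$$\mathbb P(\mathcal R)\le o(1)+\frac{CRe^{\Delta^2/8}}{nt}\le o(1)+\frac{CR^4e^{\Delta^2/8}}d.$$
This tends to zero because $\Delta^2\le(8-\epsilon/2)\log d$. Since the sample is regular w.h.p., part (b) follows. ∎
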